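# A SHORT PROOF OF THE SUPREMUM-SUM SUBDIFFERENTIAL FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Hantoute, and López computed the subdifferential of $f+g$, where $g$ is a proper convex function on a separated locally convex space and $f$ is a proper supremum of proper convex functions, under a closure condition on the lower semicontinuous envelopes. We prove both statements of their theorem, with the original hypotheses, by an elementary argument. One inequality for affine functions allows us to replace $f$ by a support function, and the finite-dimensional Moreau–Rockafellar rule then finishes the proof. No earlier formula for the subdifferential of a supremum is used, nor any calculus rule for approximate subdifferentials.

**Key words.** pointwise supremum, convex subdifferential, affine minorants, support function

**AMS subject classifications.** 46N10, 52A41, 90C25

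## 1. Introduction

Let $g$ and $f_t$, $t\in T$, be proper convex functions on a separated locally convex space $X$, where $T$ is any nonempty set. Using a bar for lower semicontinuous (lsc) envelopes, put

$$f:=\sup_{t\in T}f_t,\qquad \tilde f:=\sup_{t\in T}\overline{f_t},\tag{1}$$

and suppose that $f$ is proper. The main theorem of Correa, Hantoute, and López [3, Theorem 4] gives

$$\partial(f+g)(x)=\bigcap_{\substack{\varepsilon>0\\ L\in\mathcal F(x)}}\overline{\operatorname{co}}\Bigg\{\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\Bigg\}\tag{2}$$

for every $x\in X$, provided that the closure condition

$$\overline{(f+g)}(y)=\tilde f(y)+g(y)\tag{3}$$

holds at each $y\in\operatorname{dom}f\cap\operatorname{dom}g$. Here $T_\varepsilon(x)$ consists of the indices with $f_t(x)\ge f(x)-\varepsilon$, and $L$ ranges over the finite-dimensional subspaces through $x$. The theorem also gives the inclusion "$\subset$" for a single $L$, assuming (3) only on $\operatorname{dom}\partial(f+g+\delta_L)$. Our aim is to prove both statements directly.

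Formula (2) continues a line of work that goes back to Danskin [7], Valadier [15], and Brøndsted [1]. For $g\equiv0$ it reads

$$\partial f(x)=\bigcap_{\substack{\varepsilon>0\\ L\in\mathcal F(x)}}\overline{\operatorname{co}}\Bigg\{\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x)+N_{L\cap\operatorname{dom}f}(x)\Bigg\}.\tag{4}$$

Hantoute, López, and Zălinescu [9] proved this when $\overline f=\tilde f$ on $X$; see [8] for finite dimensions and Ioffe [11] for related results. Li and Ng [12] treated the case in which $g$ is an indicator function. Later approaches to suprema use conjugate functions [13] or a compactification of $T$ [5]; see also the monograph [6]. The recent formulas of Caro and Hantoute [2] take (4) as their starting point.

The proof of (2) in [3] also starts from a version of (4). It absorbs the lsc envelope of $g+\delta_{L\cap\operatorname{dom}f}$ into each member of the family and applies the result of [9]. The summands are then split again by the Hiriart-Urruty–Phelps rule [10], and a normal cone is removed by a recession argument. Finally, the exact subdifferential is recovered through a lemma that depends on [4, Theorem 12].

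All of these steps can be avoided by leaving $g$ outside the supremum. Consider a continuous affine minorant of some $f_t$. If its value at $x$ is at least $f(x)-\varepsilon$, then its slope belongs to the union appearing in (2). The remaining minorants are uniformly too low to matter near $x$ on any fixed segment in $\operatorname{dom}f$. This allows us to replace $f$ by the support function of that union, after which an ordinary sum of two convex functions remains. In particular, (4) is obtained as a special case of the argument.

The individual devices have antecedents. Discarding the functions that are not almost active is the classical idea behind [7, 15] and [9], and linearization of the data is used in [8]. Sum rules are applied to support functions in [3, Lemma 3] and [5, Corollary 7]. The use of segments in the relative interior, the easy bound (8), and the argument for the inclusion "$\supset$" follow [3]. Our contribution is the direct passage from (3) to inequality (11) below, by means of estimate (9). We have not compared this step in detail with the proofs in [6, 9, 11, 12], and we claim no priority for the estimate taken alone.

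Section 2 lists the textbook facts that we need. Section 3 contains the proof. In section 4 we describe what the argument gives without (3), and we recover two further results of [3].

## 2. Preliminaries

Throughout, $X$ is a real separated locally convex space, its dual $X^*$ carries the weak\* topology, and $\theta$ denotes the origin of either space. The indicator function $\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere. For $\varphi:X\to\mathbb R\cup\{+\infty\}$, $x\in\operatorname{dom}\varphi$, and $\varepsilon\ge0$, we write

$$\partial_\varepsilon\varphi(x):=\{x^*\in X^*\mid\langle x^*,y-x\rangle\le\varphi(y)-\varphi(x)+\varepsilon\ \text{ for all }y\in X\}.$$

This set is taken to be empty if $x\notin\operatorname{dom}\varphi$. We put $\partial\varphi:=\partial_0\varphi$ and $N_C:=\partial\delta_C$, and $\operatorname{dom}\partial\varphi$ is the set where $\partial\varphi$ is nonempty. The support function of $C\subset X^*$ is $\sigma_C(y):=\sup_{x^*\in C}\langle x^*,y\rangle$. By convention, $\sup\emptyset=-\infty$ and $C+\emptyset=\emptyset$. The envelope $\overline\varphi$ is defined by $\operatorname{epi}\overline\varphi=\operatorname{cl}(\operatorname{epi}\varphi)$, and we allow it to take the value $-\infty$.

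We use two consequences of the separation theorem. First, if $\varphi$ is proper and convex and $y\in\operatorname{dom}\varphi$, then

$$\overline\varphi(y)=\sup\{a(y)\mid a\text{ is continuous and affine, }a\le\varphi\}.\tag{5}$$

Indeed, "$\ge$" is clear. For a real $r<\overline\varphi(y)$, a closed hyperplane strictly separating $(y,r)$ from $\operatorname{epi}\overline\varphi$ cannot be vertical, because $y\in\operatorname{dom}\varphi$. It is therefore the graph of a minorant $a$ with $a(y)>r$. Second, for $C\subset X^*$,

$$\theta\in\overline{\operatorname{co}}\,C\iff\sigma_C\ge0\ \text{ on }X.\tag{6}$$

A nonempty finite-dimensional convex set $D$ has nonempty relative interior $\operatorname{ri}D$, and $(1-s)z+sy\in\operatorname{ri}D$ whenever $z\in D$, $y\in\operatorname{ri}D$, and $0<s<1$ [14, Theorems 6.1 and 6.2]. If $D$ is the domain of a proper convex function $\varphi$, then $\varphi|_{\operatorname{aff}D}$ is continuous on $\operatorname{ri}D$, and

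$$\operatorname{ri}D\subset\operatorname{dom}\partial\varphi\tag{7}$$

[14, Theorems 10.1 and 23.4]. Inclusion (7) holds in $X$ because, by the Hahn–Banach theorem, every linear form on a finite-dimensional subspace extends to an element of $X^*$.

The only calculus rule that we need is the classical one. In section 3 it is applied once, in a finite-dimensional space.

**Proposition 1** (Moreau–Rockafellar; see [14, Theorem 23.8] and [16, Theorem 2.8.7]). *Let $\varphi$ and $\psi$ be proper convex functions on a separated locally convex space. If $\varphi$ is finite and continuous at some point of $\operatorname{dom}\psi$, then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ at every point.*

## 3. Main result

Let $f$ and $\tilde f$ be as in (1). For $\varepsilon>0$ we set

$$T_\varepsilon(x):=\{t\in T\mid f_t(x)\ge f(x)-\varepsilon\},\qquad A_\varepsilon(x):=\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x).$$

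The supremum structure enters the proof only through the following lemma.

**Lemma 2.** *Let $x,y\in\operatorname{dom}f$, $\varepsilon>0$, and $0<s<1$. Then*

$$\sigma_{A_\varepsilon(x)}(y-x)\le f(y)-f(x)+2\varepsilon\tag{8}$$

*and*

$$\tilde f\big(x+s(y-x)\big)-f(x)\le\max\Big\{s\,\sigma_{A_\varepsilon(x)}(y-x),\ \ s\big(f(y)-f(x)\big)-(1-s)\varepsilon\Big\}.\tag{9}$$

*Proof.* If $t\in T_\varepsilon(x)$ and $u^*\in\partial_\varepsilon f_t(x)$, then $\langle u^*,y-x\rangle\le f_t(y)-f_t(x)+\varepsilon\le f(y)-f(x)+2\varepsilon$. This is (8).

Put $x_s:=x+s(y-x)\in\operatorname{dom}f$. By (5), to prove (9) it suffices to bound $a(x_s)-f(x)$ for each continuous affine minorant $a$ of each $f_t$. Let $u^*$ be the slope of $a$, and note that $a(x)\le f_t(x)\le f(x)$.

If $a(x)\ge f(x)-\varepsilon$, then $t\in T_\varepsilon(x)$ and $f_t\ge a\ge f_t(x)-\varepsilon+\langle u^*,\cdot-x\rangle$. Hence $u^*\in A_\varepsilon(x)$, and

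$$a(x_s)-f(x)\le s\langle u^*,y-x\rangle\le s\,\sigma_{A_\varepsilon(x)}(y-x).$$

Otherwise,

$$a(x_s)=(1-s)a(x)+sa(y)\le(1-s)(f(x)-\varepsilon)+sf(y),$$

which gives the second term of the maximum. $\square$

We now prove the theorem of Correa, Hantoute, and López.

**Theorem 3** ([3, Theorem 4]). *Let $g$, $f_t$ $(t\in T)$, and $f=\sup_{t\in T}f_t$ be proper convex functions on $X$.*

(i) *Let $L\subset X$ be a finite-dimensional subspace such that (3) holds on $\operatorname{dom}\partial(f+g+\delta_L)$. Then, for every $x\in L\cap\operatorname{dom}\partial(f+g)$,*

$$\partial(f+g)(x)\subset\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\big\{A_\varepsilon(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\big\}.\tag{10}$$

(ii) *If (3) holds on $\operatorname{dom}f\cap\operatorname{dom}g$, then (2) holds for every $x\in X$.*

*Proof.* To prove (i), fix $x^*\in\partial(f+g)(x)$ and $\varepsilon>0$. Replace $f_t$ by $f_t(x+\cdot)-f(x)$ and $g$ by $g(x+\cdot)-g(x)-\langle x^*,\cdot\rangle$. This preserves the hypothesis, since $x\in L$ and lsc envelopes commute with translations and with the addition of continuous affine functions. We may thus assume that

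$$x=\theta,\qquad x^*=\theta,\qquad f(\theta)=g(\theta)=0,\qquad f+g\ge0.$$

Write

$$A:=A_\varepsilon(\theta),\qquad\varphi:=g+\delta_{L\cap\operatorname{dom}f},\qquad D:=\operatorname{dom}\varphi=\operatorname{dom}(f+g+\delta_L).$$

We must show that $\theta\in\overline{\operatorname{co}}\{A+\partial\varphi(\theta)\}$.

*Step 1.* We claim that

$$\sigma_A+g\ge0\quad\text{on }D.\tag{11}$$

Let $y\in\operatorname{ri}D$ and $0<s<1$. Since $\theta\in D$, we have $sy\in\operatorname{ri}D$, so (3) holds at $sy$ by (7). From (9) and $g(sy)\le sg(y)$ we obtain

$$0\le\overline{(f+g)}(sy)=\tilde f(sy)+g(sy)\le\max\Big\{s(\sigma_A+g)(y),\ \ s(f+g)(y)-(1-s)\varepsilon\Big\}.$$

The second term is negative for small $s$. Therefore $(\sigma_A+g)(y)\ge0$.

In particular $A\ne\emptyset$, so the convex function $h:=\sigma_A+g$ is finite on $D$ by (8). For any $z\in D$ we now have $0\le h((1-s)z+sy)\le(1-s)h(z)+sh(y)$. Letting $s\downarrow0$ proves (11).

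*Step 2.* Let $M:=\operatorname{aff}D$, a finite-dimensional linear subspace. By (11), $\theta$ minimizes $\sigma_A+\varphi$ on $M$. The function $\varphi|_M$ is continuous on $\operatorname{ri}D$, where $\sigma_A$ is finite. Hence Proposition 1 gives a linear form $v$ on $M$ such that

$$-\sigma_A\le v\le\varphi\quad\text{on }M.$$

Since $\varphi=+\infty$ outside $M$, every extension of $v$ to an element of $X^*$ belongs to $\partial\varphi(\theta)$. If $y\in M$, it follows that $\sigma_{\partial\varphi(\theta)}(y)\ge v(y)\ge-\sigma_A(y)$. If $y\notin M$, an extension can take any prescribed value at $y$, so $\sigma_{\partial\varphi(\theta)}(y)=+\infty$. Consequently,

$$\sigma_{A+\partial\varphi(\theta)}=\sigma_A+\sigma_{\partial\varphi(\theta)}\ge0\quad\text{on }X,$$

and (6) proves (i).

*Step 3.* We return to the original functions and prove (ii). The inclusion "$\subset$" follows from (i), because $\operatorname{dom}\partial(f+g+\delta_L)\subset\operatorname{dom}f\cap\operatorname{dom}g$ for every $L$.

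Conversely, let $x^*$ belong to the right-hand side of (2), which forces $x\in\operatorname{dom}f\cap\operatorname{dom}g$. Given $y\in\operatorname{dom}f\cap\operatorname{dom}g$, take $L:=\operatorname{span}\{x,y\}$. By (8), every $z^*\in A_\varepsilon(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)$ satisfies

$$\langle z^*,y-x\rangle\le(f+g)(y)-(f+g)(x)+2\varepsilon.$$

This inequality passes to the closed convex hull, and hence to $x^*$. Letting $\varepsilon\downarrow0$ gives $x^*\in\partial(f+g)(x)$. $\square$

## 4. Consequences and related results

Nothing in this section is needed for Theorem 3. We first note that its proof identifies the right-hand side of (10) even when the closure condition fails.

**Corollary 4.** *Let $f$, $g$, and the $f_t$ be as in Theorem 3, without assuming (3). Let $L$ be a finite-dimensional subspace, and let $x\in D:=L\cap\operatorname{dom}f\cap\operatorname{dom}g$. Then $x^*$ belongs to the right-hand side of (10) if and only if*

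$$(f+g)(x)+\langle x^*,y-x\rangle\le\tilde f(y)+g(y)\quad\text{for all }y\in D.\tag{12}$$

*Proof.* In Steps 1 and 2, condition (3) and the assumption $x^*\in\partial(f+g)(x)$ served only to give $\tilde f+g\ge0$ on $\operatorname{ri}D$ after normalization. This also follows from (12), which is therefore sufficient.

Conversely, if $u^*\in A_\varepsilon(x)$, then $f(x)-2\varepsilon+\langle u^*,\cdot-x\rangle$ minorizes some $f_t$, and hence $\tilde f$. Thus (8) holds with $\tilde f(y)$ in place of $f(y)$. The argument of Step 3, with the given $L$ and $y\in D$, now yields (12). $\square$

The same proof shows when the subspaces $L$ can be dispensed with. For a convex set $D$ of arbitrary dimension, we follow [3] and let $\operatorname{ri}D$ be its interior relative to $\operatorname{aff}D$ when $\operatorname{aff}D$ is closed, and the empty set otherwise.

**Corollary 5** ([3, Corollary 8]). *In the setting of Theorem 3, assume that (3) holds on $D:=\operatorname{dom}f\cap\operatorname{dom}g$, that $\operatorname{ri}D\ne\emptyset$, and that $g|_{\operatorname{aff}D}$ is continuous on $\operatorname{ri}D$. Then, for every $x\in X$,*

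$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\big\{A_\varepsilon(x)+\partial(g+\delta_{\operatorname{dom}f})(x)\big\}.$$

*Proof.* Repeat the proof of Theorem 3 with $L=X$. Since (3) holds throughout $D$, the estimate in Step 1 applies directly to every $y\in D$. In Step 2, the continuity assumption allows us to use Proposition 1 in $M$, and the resulting form $v$ is continuous. As $M$ is closed, $v$ again has extensions in $X^*$ with any prescribed value at a given $y\notin M$. Step 3 applies with $L=X$. $\square$

Finally, restriction to $M$ also proves the second main result of [3]. The possibility of obtaining its last assertion from Proposition 1 is recorded in [3, Remark 1].

**Proposition 6** ([3, Theorem 5]). *For any proper convex functions $f$ and $g$ on $X$ and any $x\in X$,*

$$\partial(f+g)(x)=\bigcap_{L\in\mathcal F(x)}\big[\partial(f+\delta_{L\cap\operatorname{dom}g})(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\big].$$

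*Suppose in addition that $C:=\operatorname{dom}f\cap\operatorname{dom}g$ has nonempty relative interior, on which $f|_{\operatorname{aff}C}$ and $g|_{\operatorname{aff}C}$ are continuous. Then*

$$\partial(f+g)(x)=\partial(f+\delta_{\operatorname{dom}g})(x)+\partial(g+\delta_{\operatorname{dom}f})(x).$$

*Proof.* Take $L\in\mathcal F(x)$ for the first formula and $L=X$ for the second. Let $x^*\in\partial(f+g)(x)$, and translate so that $x=\theta$. Put $D:=L\cap\operatorname{dom}f\cap\operatorname{dom}g$ and $M:=\operatorname{aff}D$. Proposition 1 gives $x^*|_M=u+v$, where $u$ and $v$ are subgradients at $\theta$ of $(f+\delta_D)|_M$ and $(g+\delta_D)|_M$, respectively. If $v^*\in X^*$ extends $v$, then $v^*\in\partial(g+\delta_D)(\theta)$ and $x^*-v^*\in\partial(f+\delta_D)(\theta)$. This proves "$\subset$" in both formulas.

For "$\supset$", add the two subgradient inequalities at an arbitrary $y\in\operatorname{dom}f\cap\operatorname{dom}g$, choosing $L$ to contain $x$ and $y$. $\square$
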